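# Multichannel Deconvolution with Long Range Dependence: An elementary proof of the upper bounds on the $L^p$-risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kulik, Sapatinas and Wishart bounded the $L^p$-risk of wavelet estimators in periodic multichannel deconvolution with fractional Brownian errors, for regular-smooth, super-smooth and box-car kernels. We give a short, self-contained proof of their bounds. The error is bounded at each point, by summing two geometric series, and is only then integrated. One computation covers the dense region, the sparse region and their boundary, for every $1\le p<\infty$. It uses no maxiset theorem, Temlyakov property or unconditionality of the wavelet basis. The printed statements need three corrections, chiefly to a power of the logarithm, and counterexamples show that each is needed.

## 1. Introduction

A real 1-periodic function $f\in L^2(T)$, $T=[0,1]$, is observed through $M$ channels,
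$$
dY_\ell(t)=f*g_\ell(t)\,dt+\sigma_\ell n^{-\alpha_\ell/2}\,dB_{H_\ell}(t),\qquad t\in T,\quad \ell=1,\dots,M. \tag{1}
$$
The real periodic kernels $g_\ell$ and the constants $\sigma_\ell>0$ are known, and $n\ge2$. The $B_{H_\ell}$ are independent standard fractional Brownian motions (fBms) with Hurst parameters $H_\ell=1-\alpha_\ell/2\in[1/2,1)$.

Write $e_m(t)=e^{2\pi imt}$, $h_m=\int_Th\,\overline{e_m}$ and $\langle m\rangle=\max(|m|,1)$. The Fourier coefficients $g_{m,\ell}$ of the kernels are of one of two types.

1. *Smooth* kernels satisfy
$$
|g_{m,\ell}|\asymp\langle m\rangle^{-\nu_\ell}\exp(-\theta_\ell|m|^{\beta_\ell}),\qquad\beta_\ell>0. \tag{2}
$$
They are *regular-smooth* if $\theta_\ell=0$ and $\nu_\ell>0$ for all $\ell$, and *super-smooth* if $\theta_\ell>0$ and $\nu_\ell\in\mathbb R$ for all $\ell$.

2. *Box-car* kernels of widths $w_\ell>0$ satisfy $|g_{0,\ell}|=1$ and
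$$
|g_{m,\ell}|=\frac{|\sin(\pi mw_\ell)|}{\pi|m|w_\ell},\qquad m\ne0. \tag{3}
$$

Kulik, Sapatinas and Wishart [1] constructed wavelet estimators for this model and bounded their $L^p$-risk over Besov spaces. For smooth kernels the rates are expressed through
$$
\ell_*=\operatorname*{arg\,min}_\ell\ n^{-\alpha_\ell}2^{\alpha_\ell+2\nu_\ell}e^{2\theta_\ell2^{\beta_\ell}},\qquad \nu_*=\nu_{\ell_*}+\frac{\alpha_{\ell_*}-1}{2}, \tag{4}
$$
and for box-car kernels through
$$
\alpha_*=\min_\ell\alpha_\ell,\qquad\alpha^*=\max_\ell\alpha_\ell,\qquad\widetilde\nu_*=1+\frac1{2M}+\frac{\alpha^*-1}2. \tag{5}
$$
Our aim is to prove these bounds, for the same estimators and the same threshold constants, by elementary means. Remark 2 lists the three points at which the printed statements must be corrected.

### 1.1. Replacement of the maxiset method

The proof in [1] rests on the maxiset theorem of Kerkyacharian and Picard [2], which uses the unconditionality of wavelet bases in $L^p$. Applying it requires the Temlyakov property and a case-by-case study of Besov embeddings. The variances come from a long computation with the Meyer wavelet, and the box-car case quotes a Diophantine estimate from [3].

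Here we observe that, apart from rare large noise, the error of level $j$ at a point is bounded both by the threshold and by the signal at that level. The first bound grows geometrically in $j$ and the second decays geometrically. The sum over $j$ is therefore comparable to the value at which they cross, and integrating this value gives the rate. The noise enters only through an upper bound on variances, which Lemma 1 obtains directly from the covariance of fBm.

### 1.2. Related works

The maxiset method was applied to periodic deconvolution in [4], to several channels in [3], and to one channel with long memory in [5]. Related long-memory models are treated in [6, 7, 8]. We know of no other proof of the theorems of [1].

One can also avoid maxisets by taking $L^p$-norms level by level and adding them, as in [9]. On the boundary between the dense and sparse regions, this costs a logarithm or a stronger condition on the Besov index $r$. Summing over the levels before integrating avoids that loss.

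The devices that we combine are known. Inequality (23) is a variant of the thresholding inequalities of Donoho and Johnstone [10] and of Delyon and Juditsky [11]. The summation in (24) is Hedberg's trick [12], in the discrete form of Oru's lemma (see [13]). A similar summation underlies the Temlyakov property itself. Global rates were derived from pointwise risk bounds in [14, 15], and from interpolation inequalities in [16], where that idea is traced to Nemirovski. The packing argument of Section 6.5 is the usual gap principle of Diophantine approximation.

### 1.3. Structure of the paper

Sections 2 and 3 fix the notation and recall the estimators. The results are stated in Section 4, discussed in Section 5 and proved in Section 6. Appendix A contains the counterexamples, which the proofs do not use.

## 2. Preliminaries

### 2.1. Periodised Meyer wavelets and Besov spaces

Let $\psi$ be the Meyer wavelet. It is real, $|\psi(x)|\le C(1+|x|)^{-2}$, and its Fourier transform is bounded by $1$ and supported in $\{1/3\le|\omega|\le4/3\}$. The functions $\Psi_{-1,0}=1$ and
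$$
\Psi_{j,k}(t)=\sum_{i\in\mathbb Z}2^{j/2}\psi(2^j(t+i)-k),\qquad j\ge0,\quad0\le k<2^j,
$$
form an orthonormal basis of $L^2(T)$; see [17] or [4, Section 2.3].

Write $\kappa=(j,k)$. The Fourier coefficients $\Psi^\kappa_m$ of $\Psi_\kappa$ vanish outside
$$
C_j=\{m\in\mathbb Z:\ 2^j/3\le|m|\le2^{j+2}/3\}\quad(j\ge0),\qquad C_{-1}=\{0\}.
$$
Their moduli do not depend on $k$ and are at most $2^{-j/2}$. The decay of $\psi$ gives
$$
\sum_k|\Psi_{j,k}(t)|\le C2^{j/2},\qquad\|\Psi_{j,k}\|_1\le C2^{-j/2}. \tag{6}
$$

**Definition 1.** Let $s>0$, $1\le\pi_0\le\infty$ and $0<r\le\infty$. Put $b_\kappa=\int_Tf\Psi_\kappa$ and
$$
A_j=2^{j(s+1/2-1/\pi_0)}\,\|(b_{j,k})_k\|_{\ell^{\pi_0}},\qquad j\ge-1. \tag{7}
$$
Then $f\in\mathcal B^s_{\pi_0,r}(T)$ means that $(A_j)\in\ell^r$.

The constants implied by $\lesssim$ and $\asymp$ never depend on $n,j,k,m$ or $t$. They depend on $f$ only through an upper bound for $\|(A_j)\|_{\ell^r}$, so the risk bounds below are uniform over Besov balls.

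## 3. Construction of the thresholding and linear estimators

The estimators are those of [1], with $|m|$ read as $\langle m\rangle$ so that the zero frequency is covered. Put
$$
\gamma_{m,\ell}=\sigma_\ell^{-2}n^{\alpha_\ell}\langle m\rangle^{1-\alpha_\ell},\qquad D_m=\sum_\ell\gamma_{m,\ell}|g_{m,\ell}|^2 .
$$
Under the assumptions of Section 4, $D_m>0$. Unbiased estimators of $f_m$ and $b_\kappa$ are
$$
X_m=\frac1{D_m}\sum_\ell\gamma_{m,\ell}\,\overline{g_{m,\ell}}\int_T\overline{e_m}\,dY_\ell,\qquad\widehat b_\kappa=\sum_{m\in C_j}X_m\overline{\Psi^\kappa_m}. \tag{8}
$$
The noise at level $j$ is measured by
$$
v_j^2=\sum_{m\in C_j}|\Psi^\kappa_m|^2/D_m. \tag{9}
$$

*Thresholding estimator.* Set
$$
(\xi,a)=\begin{cases}(\alpha_{\ell_*},\ \nu_*+\tfrac12)&\text{for regular-smooth kernels},\\ (\alpha_*,\ \widetilde\nu_*+\tfrac12)&\text{for box-car kernels},\end{cases}\qquad c_n=\sqrt{\frac{\log n}{n^\xi}}. \tag{10}
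$$
Note that $a>0$ in the first case and $a>1$ in the second. The estimator is
$$
\widehat f_n=\sum_{j=-1}^{j_1}\sum_k\widehat b_{j,k}\mathbf 1\{|\widehat b_{j,k}|\ge\lambda_j\}\Psi_{j,k},\qquad\lambda_j=\zeta v_j\sqrt{\log n},\qquad2^{j_1a}\asymp c_n^{-1}. \tag{11}
$$
In the notation of [1], $\lambda_j=\zeta\tau_jc_n$ with $\tau_j^2=n^\xi v_j^2$.

*Linear estimator.* For super-smooth kernels, fix $0<\epsilon<\alpha_{\ell_*}$ and let
$$
\widehat f_n=\sum_{j=-1}^{j_0-1}\sum_k\widehat b_{j,k}\Psi_{j,k}, \tag{12}
$$
where
$$
2^{j_0}\asymp L_n=\Big(\frac{(\alpha_{\ell_*}-\epsilon)\log n}{2\theta_{\ell_*}}\Big)^{1/\beta_{\ell_*}},\qquad2^{j_0}\le\tfrac32L_n\ \text{ for large }n. \tag{13}
$$
In [1] this estimator is written with the scaling functions of level $j_0$. The two expressions agree, since both are the orthogonal projection of $\sum_{|m|\le2^{j_0}}X_me_m$ onto the same space.

## 4. Upper bound results

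Let $1\le p<\infty$ and $s^*=s+1/p-1/\min(p,\pi_0)$. Define $q$ and $\rho=(p-q)/2$ by
$$
\begin{aligned}
q&=\frac{ap}{s+a},&\rho&=\frac{sp}{2(s+a)},&&\text{if }s\ge a\Big(\frac p{\pi_0}-1\Big)\quad\text{(dense region)},\\
q&=\frac{ap-1}{s-1/\pi_0+a},&\rho&=\frac{p(s-1/\pi_0+1/p)}{2(s-1/\pi_0+a)},&&\text{if }s<a\Big(\frac p{\pi_0}-1\Big)\quad\text{(sparse region)}.
\end{aligned} \tag{14}
$$

**Theorem 1.** *In model (1), let $f\in\mathcal B^s_{\pi_0,r}(T)$ with $s\ge1/\pi_0$.*

*(a) For regular-smooth kernels, if $r\le q$ and $\zeta\ge\sqrt{8p\xi}$, then the estimator (11) satisfies*
$$
\mathbb E\|\widehat f_n-f\|_p^p\le C\Big(\frac{\log n}{n^\xi}\Big)^{\rho},\qquad n\ge2. \tag{15}
$$

*(b) For super-smooth kernels and any $r>0$, the estimator (12) satisfies*
$$
\mathbb E\|\widehat f_n-f\|_p^p\le C(\log n)^{-ps^*/\beta_{\ell_*}},\qquad n\ge2.
$$

For box-car kernels, recall that $(w_1,\dots,w_M)$ is *badly approximable* [18] if, for some $B>0$,
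$$
d_m:=\max_\ell\operatorname{dist}(mw_\ell,\mathbb Z)\ge B|m|^{-1/M}\qquad\text{for all integers }m\ne0. \tag{16}
$$

**Theorem 2.** *In model (1), let the kernels be box-cars satisfying (16). Let $f\in\mathcal B^s_{\pi_0,r}(T)$ with $r\le q$, and let $\zeta\ge\sqrt{8p\xi}$. Assume that*
$$
0<2a\rho\le ps^*, \tag{17}
$$
*which holds whenever $s\ge1/\pi_0$ or $p\le\pi_0$. Then the estimator (11) satisfies (15). If $M\ge2$ and $2a\rho<ps^*$, as happens whenever $s>1/\pi_0$ or $p\le\pi_0$, then its risk is even at most $Cn^{-\xi\rho}$.*

**Remark 1.** The conditions on $p$, $\zeta$ and $r$ are weaker than those of [1]. That paper asks for $p>1$ and $\zeta>\sqrt{8(p\vee2)\xi}$. It also bounds $r$ by the smaller of the two expressions for $q$ in (14), whereas $q$ is the larger (Section 6.2). Theorem 2 does not require any single width to be badly approximable.

**Remark 2.** Apart from excluding $n=1$, our statements correct the printed ones at three points. In each case we prove what the argument of [1] leads to, and Appendix A shows that the literal version is false.

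(i) The right side of (15) is printed as $C(\log n/n)^{\xi\rho}$. The maxiset theorem yields $Cc_n^{p-q}$, which is (15). The two have the same power of $n$ and coincide if $\xi=1$. For $\xi<1$, the printed power of $\log n$ in Theorem 1 is too small.

(ii) Only $2^{j_0}\asymp L_n$ is printed, but the proof in [1] substitutes $L_n$ for $2^{j_0}$ inside an exponential, where the constant matters. Condition (13) allows $\log_2L_n$ to be rounded down or to the nearest integer.

(iii) The printed Theorem 2 assumes only $s\ge1/\pi_0-a$, which is no restriction because $a>1$. Its proof uses $s\ge1/\pi_0$ when $p>\pi_0$. Condition (17) covers that range.

**Remark 3.** Our proof of Theorem 1 works with any fixed channel in place of $\ell_*$. As there are finitely many channels, the dependence of (4) on $n$ is harmless.

**Remark 4.** For $M\ge2$, Section 6.5 also proves Theorem 2 with the term $1/(2M)$ in (5) replaced by any positive number, in both $j_1$ and the rate. With Brownian errors, two channels therefore give a degree of ill-posedness arbitrarily close to $1$. The value obtained in [3] is $1+1/(2M)$; see also [19].

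## 5. Conclusion

The bounds of [1] for thresholding need two inputs: the localisation (6) of the wavelets and an upper bound on the variances. Correlations between coefficients and lower bounds on the variances play no part. The dense and sparse rates are the two branches of a single equation, (20) below. We have not considered minimax lower bounds or thresholds based on estimated $\sigma_\ell$.

## 6. Proofs

### 6.1. Variance of the estimated wavelet coefficients

Let $0<\alpha<1$ and $H=1-\alpha/2$. The covariance of fBm is $\mathbb E B_H(t)B_H(t')=H(1-\alpha)\int_0^t\int_0^{t'}|x-y|^{-\alpha}\,dx\,dy$. Hence, for smooth real $h$,
$$
\operatorname{Var}\int_Th\,dB_H=H(1-\alpha)\iint_{T^2}h(x)h(y)|x-y|^{-\alpha}\,dx\,dy .
$$

**Lemma 1.** *The error $Z_\kappa=\widehat b_\kappa-b_\kappa$ is a centred real Gaussian variable with variance at most $4v_j^2$.*

*Proof.* We first show that every real trigonometric polynomial $h$ with frequencies in $C_j$ satisfies
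$$
\operatorname{Var}\int_Th\,dB_H\le4\sum_m\langle m\rangle^{\alpha-1}|h_m|^2,\qquad0<\alpha\le1. \tag{18}
$$
If $\alpha=1$ or $j=-1$, the variance is $\|h\|_2^2$ and (18) is clear. Otherwise normalise $\|h\|_2=1$. Since $z^{-\alpha}=\alpha\int_z^\infty u^{-\alpha-1}du$, the variance equals
$$
2H\alpha(1-\alpha)\int_0^\infty Q(u)u^{-\alpha-1}du,\qquad Q(u)=\iint_{T^2}\mathbf 1\{0<y-x<u\}\,h(x)h(y)\,dx\,dy .
$$
By the Cauchy–Schwarz inequality, $|Q(u)|\le u$.

For a second bound, let $U$ be the periodic primitive of $h$ with mean zero. Parseval's identity gives $\|U\|_2\le3/(2\pi2^j)\le2^{-j-1}$. As $U^2$ is periodic and has a zero, $\|U\|_\infty^2\le\frac12\int_T|(U^2)'|\le\|U\|_2$. Integrating in $y$ and using $\int_ThU=0$, we get
$$
Q(u)=\int_0^{1-u}h(x)U(x+u)\,dx+U(1)\big(U(1)-U(1-u)\big),\qquad u\le1,
$$
and $Q(u)=0$ for $u\ge1$. Thus $|Q(u)|\le3\|U\|_2\le\omega:=3\cdot2^{-j-1}$. The variance is therefore at most
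$$
2\alpha(1-\alpha)\int_0^\infty\min(u,\omega)\,u^{-\alpha-1}du=2\omega^{1-\alpha}.
$$
Since $\omega\le2/|m|$ on $C_j$, this proves (18).

By (1) and (8),
$$
Z_\kappa=\sum_\ell\sigma_\ell n^{-\alpha_\ell/2}\int_Th^{(\ell)}\,dB_{H_\ell},\qquad h^{(\ell)}=\sum_{m\in C_j}\frac{\gamma_{m,\ell}}{D_m}\,\overline{g_{m,\ell}\Psi^\kappa_me_m}.
$$
Each $h^{(\ell)}$ is real, because its terms $m$ and $-m$ are conjugate. Independence and (18) give
$$
\operatorname{Var}Z_\kappa\le4\sum_{m\in C_j}\sum_\ell\frac{\gamma_{m,\ell}|g_{m,\ell}|^2}{D_m^2}|\Psi^\kappa_m|^2=4v_j^2.\qquad\square
$$

### 6.2. The size of a resolution level

Put
$$
F_j(t)=\sum_k|b_{j,k}\Psi_{j,k}(t)|,\qquad\eta(u)=\min\{us,\ 1+u(s-1/\pi_0)\}.
$$
The minimum is attained by the first term exactly when $u\le\pi_0$. Note that $\eta(p)=ps^*$.

**Lemma 2.** *Let $f\in\mathcal B^s_{\pi_0,r}(T)$, $0<u<\infty$ and $s^*>0$. Then*
$$
\int_TF_j^u\lesssim2^{-j\eta(u)}A_j^u,\qquad\Big\|\sum_{j>J}F_j\Big\|_p^p\lesssim2^{-J\eta(p)}\quad(J\ge-1). \tag{19}
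$$

*Proof.* For $u\ge1$, Hölder's inequality gives $F_j^u\le(\sum_k|\Psi_{j,k}|)^{u-1}\sum_k|b_{j,k}|^u|\Psi_{j,k}|$. By (6),
$$
\|F_j\|_u\lesssim2^{j(1/2-1/u)}\|(b_{j,k})_k\|_{\ell^u},
$$
and this also holds for $u=\infty$. The first claim follows from $\|\cdot\|_{\ell^u}\le\|\cdot\|_{\ell^{\pi_0}}$ if $u\ge\pi_0$, and from $\|F_j\|_u\le\|F_j\|_{\pi_0}$ if $u<\pi_0$. The second follows from the first by the triangle inequality, as $(A_j)$ is bounded. $\square$

The exponent $q$ has a simple description in terms of $\eta$. In Theorems 1(a) and 2, the function
$$
au+\eta(u)=\min\{(s+a)u,\ 1+(s-1/\pi_0+a)u\}
$$
is the minimum of two strictly increasing affine functions. These take the value $ap$ at the two expressions for $q$ in (14), so their minimum takes it at the larger one. The first expression is the larger exactly when it is at most $\pi_0$, that is, in the dense region. Hence $q>0$ and
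$$
\eta(q)=a(p-q)=2a\rho. \tag{20}
$$
Moreover, $q<p$ if and only if $\eta(p)>0$.

Condition (17) now reads $0<\eta(q)\le\eta(p)$. It holds if $s\ge1/\pi_0$ or $p\le\pi_0$, because $\eta$ is then positive and nondecreasing on $(0,p]$. If $s>1/\pi_0$ or $p\le\pi_0$, then $\eta$ is strictly increasing there, so $\eta(q)<\eta(p)$.

### 6.3. The pointwise bound

In the next statement, $a$ may be any positive number.

**Proposition 1.** *Let $f\in\mathcal B^s_{\pi_0,r}(T)$, $s^*>0$ and $\zeta\ge\sqrt{8p\xi}$. Suppose that*
$$
2^{j/2}v_j\lesssim n^{-\xi/2}2^{ja}\quad(j\ge-1),\qquad2^{j_1a}\lesssim c_n^{-1}. \tag{21}
$$
*Then, for each $0<u<p$, the thresholding estimator satisfies*
$$
\mathbb E\|\widehat f_n-f\|_p^p\lesssim c_n^{p-u}\sum_j2^{j[a(p-u)-\eta(u)]}A_j^u+c_n^p+2^{-j_1\eta(p)}. \tag{22}
$$

*Proof.* For real $y=b+z$ and $\lambda>0$,
$$
\big|y\mathbf 1\{|y|\ge\lambda\}-b\big|\le3\min(|b|,\lambda)+|z|\mathbf 1\{|z|>3\lambda/4\}. \tag{23}
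$$
Indeed, if $|y|<\lambda$, the left side is $|b|=\min(|b|,\lambda+|z|)$, and (23) follows whether or not $|z|>3\lambda/4$. If $|y|\ge\lambda$, the left side is $|z|$, and $|z|\le3\lambda/4$ forces $|b|\ge\lambda/4$.

Apply (23) to each coefficient. By (6) and (21), $\lambda_j\sum_k|\Psi_{j,k}|\lesssim c_n2^{ja}$. Hence, almost everywhere,
$$
|\widehat f_n-f|\lesssim S+R+\sum_{j>j_1}F_j,
$$
where
$$
S=\sum_j\min(c_n2^{ja},F_j),\qquad R=\sum_{j\le j_1}\sum_k|Z_{j,k}|\mathbf 1\{|Z_{j,k}|>3\lambda_j/4\}\,|\Psi_{j,k}|.
$$
Lemma 2 bounds the sum over $j>j_1$, which gives the last term of (22).

*The term $S$.* Fix $t$ and define $G\ge0$ by
$$
G^p=\sum_j(c_n2^{ja})^{p-u}F_j(t)^u .
$$
We claim that $S(t)\lesssim G$, and may assume $0<G<\infty$. Put $x_j=c_n2^{ja}/G$. Each term of the sum is at most $G^p$, which means that $F_j(t)\le Gx_j^{1-p/u}$. Therefore
$$
S(t)\le G\Big(\sum_{x_j\le1}x_j+\sum_{x_j>1}x_j^{1-p/u}\Big)\le G\Big(\frac1{1-2^{-a}}+\frac1{1-2^{-a(p/u-1)}}\Big). \tag{24}
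$$
Raising this to the power $p$, integrating and using (19) gives the first term of (22).

*The term $R$.* By Lemma 1, $W=Z_\kappa/v_j$ is centred Gaussian with variance at most $4$, so $\mathbb E|W|^pe^{W^2/9}\lesssim1$. On the event $|Z_\kappa|>3\lambda_j/4$ we have $e^{W^2/9}\ge n^{\zeta^2/16}\ge n^{p\xi/2}$. Thus
$$
\mathbb E|Z_\kappa|^p\mathbf 1\{|Z_\kappa|>3\lambda_j/4\}\lesssim(n^{-\xi/2}v_j)^p .
$$
Minkowski's inequality, (6) and (21) now give, for every $t$,
$$
(\mathbb E R(t)^p)^{1/p}\lesssim n^{-\xi/2}\sum_{j\le j_1}2^{j/2}v_j\lesssim n^{-\xi}2^{j_1a}\lesssim c_n .
$$
This gives the second term of (22). $\square$

### 6.4. Proof of Theorem 1

Keep only channel $\ell_*$ in $D_m$. Since $\sum_m|\Psi^\kappa_m|^2=1$ and $\langle m\rangle\asymp2^j$ on $C_j$, assumption (2) gives
$$
v_j^2\le\max_{m\in C_j}D_m^{-1}\lesssim n^{-\alpha_{\ell_*}}2^{2j\nu_*}\max_{m\in C_j}\exp(2\theta_{\ell_*}|m|^{\beta_{\ell_*}}). \tag{25}
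$$

(a) Here $\theta_{\ell_*}=0$, so (21) holds. Take $u=q$ in Proposition 1. By (20), the series in (22) is $\sum_jA_j^q$, which is bounded because $r\le q$. Next, $c_n^p\lesssim c_n^{p-q}$. Finally, $\eta(p)\ge\eta(q)=a(p-q)$ gives $2^{-j_1\eta(p)}\lesssim c_n^{p-q}$. The risk is thus $\lesssim c_n^{p-q}$, which is (15).

(b) It suffices to consider large $n$. If $j<j_0$ and $m\in C_j$, then $|m|\le2^{j_0+1}/3\le L_n$, so (25) gives $v_j^2\lesssim n^{-\epsilon}2^{2j\nu_*}$. By Lemma 1, Minkowski's inequality and (6),
$$
\Big(\mathbb E\Big|\sum_{j<j_0}\sum_kZ_{j,k}\Psi_{j,k}(t)\Big|^p\Big)^{1/p}\lesssim\sum_{j<j_0}2^{j/2}v_j\lesssim n^{-\epsilon/2}L_n^{|\nu_*|+1/2}\lesssim n^{-\epsilon/4}.
$$
By Lemma 2, the omitted levels contribute $\lesssim2^{-j_0ps^*}\asymp(\log n)^{-ps^*/\beta_{\ell_*}}$ to the risk. This dominates $n^{-p\epsilon/4}$. $\square$

### 6.5. Proof of Theorem 2

We verify (21). The case $j=-1$ is clear, so let $j\ge0$. Since $|\sin\pi x|\ge2\operatorname{dist}(x,\mathbb Z)$, we have $D_m\gtrsim n^{\alpha_*}|m|^{-1-\alpha^*}d_m^2$ for $m\ne0$.

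Reduce the points $m(w_1,\dots,w_M)$, $m\in C_j\cup\{0\}$, modulo $1$ to $[-\frac12,\frac12)^M$. Their maximum norms are the numbers $d_m$. By (16), they are at least $\delta=B2^{-(j+2)/M}$ apart in that norm, so the open cubes of side $\delta$ centred at them are disjoint.

Let $d_{(i)}$ be the $i$-th smallest of the $d_m$, $m\in C_j$. Then $i$ of these cubes lie in a cube of side $2d_{(i)}+\delta\le3d_{(i)}$. Comparing volumes gives $d_{(i)}\ge\delta i^{1/M}/3$. For any $\mu\ge2$ with $\mu>M$, it follows that
$$
\sum_{m\in C_j}d_m^{-2}\le\sum_{m\in C_j}d_m^{-\mu}\lesssim\delta^{-\mu}\sum_{i\ge1}i^{-\mu/M}\lesssim2^{j\mu/M}.
$$
As $|\Psi^\kappa_m|^2\le2^{-j}$, we obtain
$$
2^jv_j^2\lesssim n^{-\alpha_*}2^{j(1+\alpha^*+\mu/M)}. \tag{26}
$$
For $\mu=M+1$ the exponent $1+\alpha^*+\mu/M$ equals $2a$. Thus (21) holds, and (15) follows from (17) exactly as in Theorem 1(a).

If $M\ge2$, every $\mu>M$ is admissible, which proves Remark 4. In particular, (21) holds with some $a'\in(0,a)$ in place of $a$. By (20) and continuity, $a'(p-u)<\eta(u)$ for some $u\in(0,q)$. Proposition 1, applied with $a'$ and $u$, bounds the risk by a multiple of
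$$
c_n^{p-u}+c_n^p+c_n^{ps^*/a}.
$$
If $2a\rho<ps^*$, all three exponents exceed $2\rho$, so the risk is $\lesssim n^{-\xi\rho}$. $\square$

## Appendix A. Counterexamples for Remark 2

Hölder's inequality gives $|\int h\Psi_\kappa|^p\le\|\Psi_\kappa\|_1^{p-1}\int|h|^p|\Psi_\kappa|$. Summing over $k$ and using (6), we get
$$
\|h\|_p\gtrsim2^{j(1/2-1/p)}\Big\|\Big(\int_Th\Psi_{j,k}\Big)_k\Big\|_{\ell^p}. \tag{27}
$$
A thresholded coefficient is either zero or at least $\lambda_j$ in modulus. So, whatever the data, the estimator (11) satisfies
$$
\|\widehat f_n-f\|_p\gtrsim2^{j(1/2-1/p)}\|(b_{j,k})_k\|_{\ell^p}\qquad\text{if }j>j_1\text{ or }\max_k|b_{j,k}|\le\lambda_j/2. \tag{28}
$$
Below, $\delta>0$ is a small fixed number.

*(i) The power of the logarithm.* In Theorem 1(a), let all channels have the same parameters, so that $\lambda_j\asymp c_n2^{j(a-1/2)}$. Put $\chi=0$ in the dense region and $\chi=1$ in the sparse region. Then $q/p=(a-\chi/p)/(s+a-\chi/\pi_0)$.

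Let $n_i=2^{2^i}$ and choose levels $J_i$ with $2^{J_i(s+a-\chi/\pi_0)}\asymp1/c_{n_i}$. For large $i$ these levels are distinct. For each such $i$, give $f$ exactly $2^{J_i(1-\chi)}$ nonzero coefficients at level $J_i$, all equal to $\frac12(\log n_i)^{-\delta}\lambda_{J_i}$, with the threshold computed at $n=n_i$. Let all other coefficients vanish.

Then $A_{J_i}\asymp2^{-i\delta}$, so $f\in\mathcal B^s_{\pi_0,r}(T)$ for every $r>0$. By (28), at $n=n_i$,
$$
\|\widehat f_n-f\|_p^p\gtrsim(\log n)^{-p\delta}\big(c_n2^{J_i(a-\chi/p)}\big)^p\asymp(\log n)^{\rho-p\delta}\,n^{-\xi\rho}.
$$
Thus the power of $\log n$ in Theorem 1(a) cannot be lowered. In particular, the bound $C(\log n/n)^{\xi\rho}$ fails when $\xi<1$.

*(ii) The constant in $j_0$.* Take $M=1$, $\alpha_1=\beta_1=1$, $\nu_1=0$ and $KL_n\le2^{j_0}<2KL_n$. At level $j=j_0-1$,
$$
\operatorname{Var}Z_{j,0}=v_j^2\gtrsim n^{-1}\exp(2\theta_12^j/3)\ge n^{K(1-\epsilon)/6-1}.
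$$
If $K>6/(1-\epsilon)$, then (27) shows that the risk of (12) tends to infinity.

*(iii) The range of $s$.* In the box-car case, let $p\ge\max(2,\pi_0)$ and $0<ps^*<2a\rho$. An example is $p=2$, $\pi_0=1$, $s=3/4$. The function
$$
f=\sum_{j\ge0}2^{-j(s+\delta+1/2-1/\pi_0)}\Psi_{j,0}
$$
belongs to $L^p(T)\cap\mathcal B^s_{\pi_0,r}(T)$ for every $r>0$. Taking $j=j_1+1$ in (28) gives $\|\widehat f_n-f\|_p^p\gtrsim c_n^{p(s^*+\delta)/a}$. For small $\delta$, this exceeds both (15) and the printed bound by a power of $n$.
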